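# Best Arm Identification in Planar Multi-Agent Bandits Can Remain Global Under Weak Random Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds are needed before *most* agents of a Multi-Agent Multi-Armed Bandit (MAMAB) can be told their part of the best global action. Interactions are pairwise and bounded, and the individual mean rewards are independent Gaussians. The Imry–Ma principle suggests that, in a planar network, any such randomness makes the best action local, so that the number of rounds should not depend on the number N of agents.

We show that this is false. For every ε > 0, with a large enough fixed number of actions and a small enough fixed variance, we construct interactions on the square grid for which no algorithm finds, in expectation, more than a fraction ε of the optimal actions in $N^{1/55}$ rounds. These interactions are deterministic, known to the learner, and not translation invariant. On graphs of bounded treewidth and degree, a number of rounds independent of N suffices. Hence, at bounded degree, a minor-closed family of networks admits size-independent identification if and only if its treewidth is bounded.

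## 1. Introduction

Vannella et al. (2023) studied best arm identification in MAMABs, where the reward is a sum of local factors, in order to coordinate the antennas of a radio network. They left open how the difficulty of the problem depends on the topology, and how it can be solved in a distributed way.

Exact identification hides much of the role of the topology. Among N non-interacting agents with random rewards, some agent has a gap of order 1/N, and this agent alone forces order $N^2$ rounds. Yet a constant number of rounds reveals the optimal action of 99% of these agents. The question for a large network is whether this survives coupling: *on which graphs can most of the best global action be identified in a time that does not depend on the size of the network?*

Planar networks are the natural test case. Antenna layouts are two-dimensional, and in two dimensions an arbitrarily weak random field is known to destroy conventional long-range order (Imry & Ma, 1975; Aizenman & Wehr, 1990). One would thus expect each optimal action to be determined by nearby rewards, and to be learned quickly. We show that this can fail.

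**Contributions.** Throughout, interactions are pairwise with means in [0,1], and individual mean rewards are i.i.d. $\mathcal N(0,\sigma^2)$.

*1) A polynomial lower bound on the grid.* For a large fixed number of actions and a small fixed σ, there are interactions for which identifying even a small constant fraction of the optimal actions takes more than $N^{1/55}$ rounds (Theorem 4.1). The bound is information-theoretic.

*2) Long-range dependence in two dimensions.* In the same regime, a vanishing change in the rewards along one side of the grid can change the optimal action of almost every agent (Theorem 4.2).

*3) A dichotomy.* For bounded treewidth and degree, uniform sampling followed by Variable Elimination (VE) needs a number of rounds independent of N (Theorem 6.1). This settles the question for all minor-closed families at bounded degree (Corollary 6.2).

The hard interactions are designed rather than random, and the constants are extreme. The result rules out a general guarantee for planar networks. It does not say that a given radio network is hard.

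## 2. Related Work

Best arm identification with semi-bandit feedback has mostly been studied for exact answers on a fixed instance (Jourdan et al., 2021; Tzeng et al., 2023; Vannella et al., 2023). Chen et al. (2017) show that, in combinatorial pure exploration, a factor logarithmic in the number of actions can be unavoidable. Their instances use unrestricted set systems and tuned means. Bargiacchi et al. (2022) look for a global action of nearly optimal value, which need not resemble the best one. Gamarnik et al. (2014) prove that optimal decisions in a network are local when the random individual rewards are strong relative to the interactions. We study the opposite regime.

In physical terms, the best global action is a ground state in a random field, and Theorem 4.1 establishes *disorder chaos*. Aizenman & Wehr (1990) show that, in two dimensions, boundary conditions cannot change the *spatial average* of the quantity coupled to the field. Dario et al. (2024) make this quantitative, and raise the question of uniqueness without averaging. Theorem 4.2 shows that averaging cannot be dropped for general bounded nearest-neighbor interactions at zero temperature. It says nothing about translation-invariant models.

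Our proof borrows several ideas.

- Shifting the configuration and the field together is due to Ding & Zhuang (2024).
- Using symmetry to force high spectral degree follows Chatterjee (2023), who treats a model without a field.
- The link between chaos and small fluctuations is developed by Chatterjee (2014) and Arguin et al. (2019).
- Hierarchical simulation goes back to Gács (1986), and hiding a secret from a few probes of a circuit to Ishai et al. (2003).

The new step is to use secret sharing at every scale to push the random energy of a region below the cost of its boundary, while keeping the competing states different almost everywhere.

## 3. Problem Setting

**Model and reward structure.** The N agents are the vertices of a graph G, and each has $K\ge2$ actions. There is one factor per agent and one per edge. The expected reward of a global action a is
$$\theta(a)=\sum_{i}h_i(a_i)+\sum_{\{i,i'\}\in E(G)}\theta_{ii'}(a_i,a_{i'}).$$
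The *interactions* $\theta_{ii'}$ are deterministic with values in [0,1]. The *individual rewards* $h_i(a_i)$ are drawn once, independently, from $\mathcal N(0,\sigma^2)$. The maximizer $a^\star=a^\star(h)$ is almost surely unique.

**Sequential decision process.** In each round the learner selects a global action. It observes the value of every factor with independent $\mathcal N(0,1)$ noise. After T rounds it recommends $\hat a$.

**Approximate identification.** Let $\mathrm{ov}(a,a')$ be the fraction of agents on which a and a′ agree. We measure performance by $\mathbb E[\mathrm{ov}(\hat a,a^\star)]$, where the expectation includes h.

**Definition 3.1.** A family of graphs is *scalable* if, for all D, K, σ > 0 and ε > 0, there is a T with the following property. On every graph of the family with maximum degree at most D, some T-round algorithm satisfies $\mathbb E[\mathrm{ov}(\hat a,a^\star)]\ge1-\varepsilon$ for all interactions.

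## 4. Sample Complexity Lower Bound

**Theorem 4.1.** *For every ε ∈ (0,1) there are K and $\sigma_0>0$ such that, for all large L, the L × L grid carries interactions with the following property. Let $N=L^2$ and $0<\sigma\le\sigma_0$. Every algorithm using at most $N^{1/55}$ rounds, even if it knows σ and the interactions, satisfies*
$$\mathbb E[\mathrm{ov}(\hat a,a^\star)]\le\varepsilon .$$

The proof is in App. C.1. The bound extends to adaptive stopping. Suppose an algorithm stops at time τ and reaches overlap 4ε with probability at least 1/2. Markov's inequality, applied to its truncation, gives $\mathbb P(\tau>N^{1/55})\ge1/4$.

The obstacle is specific to identifying actions. The expected gap of the empirical best action is at most the sum of the expected estimation errors. After a constant number of uniform rounds, this is below εN.

**Theorem 4.2.** *For every ε ∈ (0,1) there are K, $\sigma_0>0$ and a sequence of growing square grids with interactions such that the following holds. On each grid there are two deterministic modifications of the individual rewards, supported on the rightmost column and tending to zero in sup norm. For every $0<\sigma\le\sigma_0$, the two resulting best global actions have overlap at most ε with probability tending to one.*

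The proof is in App. C.2. Thus even exact knowledge of all rewards within distance o(L) does not determine the optimal action of a typical agent.

## 5. The Hard Instance

In a square of side L, the random rewards of two rigid configurations differ by order σL. This is also the order of the cost of a boundary, and over many scales the randomness wins. We make each square store a *secret* that can be represented by many configurations, in such a way that small sets of agents rarely carry information about it. The best rewards attainable with different secrets then differ by much less than the cost of a boundary.

All vector spaces below are over $\mathbb F_2$.

### 5.1. A robust secret-sharing array

Consider arrays $y\in V^{n\times n}$, where V is a vector space. A *label* is a pair $(\ell^+,\ell^-)$ of linear forms on V. A *check* consists of a label and two adjacent cells u, u′, with u to the left of or above u′. It requires $\ell^+(y_u)=\ell^-(y_{u'})$. A pair of cells carries at most $|V|^2$ distinct checks.

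Let $16\le s\le k$ be powers of two, and set
$$n=k^3,\qquad q=\lfloor k/(10s\log_2k)\rfloor,\qquad V=\Sigma^3\times\mathbb F_2^4,\qquad|\Sigma|=s .$$
The last four coordinates are the left, right, top and bottom *port bits*. The *port* at the left end of a row is the left port bit of its first cell, and similarly for the other sides. The *frame* consists of the outermost $k^2$ rows or columns on each side.

**Lemma 5.1.** *Assume q ≥ 1, and let V′ be a vector space with $|V'|\le s^4$. Assign a linear form on V′ to each of the 4n ports. There is a set of checks, and a linear map* sec *from their solutions to V′, such that:*

*(a) In a solution y, each port equals its form evaluated at* sec(y).

*(b) A nonzero solution vanishes on at most a fraction 8/s of the cells.*

*(c) For every $z\in V'$ and every set of at most q cells outside the frame, some solution with secret z vanishes on that set. If all assigned forms are zero, the set may include frame cells.*

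*(d) An array violating $v\le n/8$ checks differs from some solution in at most 19vn cells and in at most 4v ports on each side.*

The proof is in App. A.1.

### 5.2. Blocks

Fix an integer b ≥ 10. For j ≥ 1 let
$$s_j=2^{b+j},\qquad k_j=s_j^{400},\qquad n_j=k_j^3,\qquad L_j=n_1\cdots n_j,\qquad L_0=1 .$$
Let $V_{j-1}$ be the space V of §5.1 for $s=s_j$, and put $Q_j=|V_j|^2$. Then $|V_j|=128s_j^3\le s_j^4$ for j ≥ 1. Since $\log L_j$ is quadratic in j, each of $s_{j+1},n_{j+1},Q_{j+1}$ is $L_j^{o(1)}$. Define
$$R_j=\frac{n_j}{Q_js_j},\qquad J_0=\frac1{Q_0},\qquad J_j=\frac{R_jJ_{j-1}}{5Q_j},\qquad \gamma_j=\sum_{i=1}^j\frac{114}{s_i}.$$
Note that $\gamma_j\le\gamma:=114\cdot2^{-b}<1/8$. The action set of each agent is $V_0$, so $K=|V_0|$.

A *level-j block* is an $L_j\times L_j$ square of agents with the following data:

- a space $\mathcal C_j$ of configurations, called *codewords*, and a linear map $\mathrm{sec}:\mathcal C_j\to V_j$;
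- a *penalty* $W_j$ on configurations;
- for each side and each label on $V_j$, a *terminal list* of bits, each a linear function of the action of one agent on that side.

**Level 0.** The block is one agent, $\mathcal C_0=V_0$, sec is the identity, and $W_0=0$. The list with label $(\ell^+,\ell^-)$ is the single bit $\ell^+(x)$ on the right and bottom sides, and $\ell^-(x)$ on the other two.

**Level j.** Take an $n_j\times n_j$ array of level-(j−1) blocks. Divide its rows equally among the $Q_j$ labels on $V_j$, and do the same for its columns. On a line with label $(\ell^+,\ell^-)$, assign $\ell^+$ to the right or bottom port and $\ell^-$ to the other port. Apply Lemma 5.1 with $(s,k,V')=(s_j,k_j,V_j)$.

A configuration $x=(x_u)_u$ is a codeword if every $x_u$ is a codeword and $(\mathrm{sec}\,x_u)_u$ is a solution. Its secret is the secret of that solution. The penalty is
$$W_j(x)=\sum_uW_{j-1}(x_u)+J_{j-1}\sum_{\text{checks }\chi}\pi_\chi(x).\tag{1}$$
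Here $\pi_\chi(x)$ is the fraction of positions at which the two facing terminal lists with the label of χ disagree.

To form the right list with a given label, go through the rows with that label. From the last sub-block of each, take the right list with label (right port bit, left port bit), and concatenate. The left list uses the same rows and the same sub-label, with the left lists of the first sub-blocks. Columns are treated in the same way.

**Sealed blocks.** For large j, a *sealed block over level j* is built like a level-(j+1) block, with two changes. The parameter k is the largest power of two with $k^3\le L_j^{1/8}$, and all assigned forms are zero. It has no terminal lists.

A *pad* is a codeword with secret zero. A set S of agents is *blind* for a block if every secret is attained by a codeword that vanishes on the agents of S in that block.

**Lemma 5.2.**

*(i) In a codeword with secret z, a terminal list with label $(\ell^+,\ell^-)$ is constant. It equals $\ell^+(z)$ on the right and bottom sides, and $\ell^-(z)$ on the others.*

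*(ii) The penalty of a block is invariant under adding a codeword. It is a sum over grid edges of pairwise terms with values in [0,1].*

*(iii) A codeword with nonzero secret vanishes on at most a fraction γ of the agents.*

*(iv) The agents of a level-j block carry nonnegative weights such that every set of weight less than 1 is blind. The total weight $\Omega_j$ satisfies*
$$\sqrt{\Omega_j}/J_j\le K^2L_j^{-0.15}.\tag{2}$$

*(v) In a sealed block, every set of at most q agents is blind.*

The proof is in App. A.2. We define each interaction as one minus the corresponding term in (ii). Up to a constant, the reward of a block B with penalty W is then
$$U_B(x)=\sum_{i\in B}h_i(x_i)-W(x).$$

### 5.3. Stability

For a configuration c, define the shifted rewards $(c\cdot h)_i(a)=h_i(a+c_i)$. They have the same law as h. Configurations are extended by zero outside their block.

**Lemma 5.3.** *Consider a finite set of agents containing a level-j block. Let W be a real function of their actions that is invariant under the pads of this block, and let $F(h)=\max_x\{\sum_ih_i(x_i)-W(x)\}$. Then*
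$$\mathbb E\Big[\max_{c\in\mathcal C_j}F(c\cdot h)-F(h)\Big]\le\eta_j:=2\sigma\sqrt{|V_j|\Omega_j}.$$

By (2), $\eta_j/J_j\le\sigma L_j^{-0.15+o(1)}$. This is the gain over the Imry–Ma balance.

Let ‖x‖ be the largest of the following: the fraction of agents where x is nonzero, and the fraction of ones in each terminal list. The *deficit* of x is $\max U_B-U_B(x)$. A level-j block is *rigid* if every x with deficit at most $5Q_jJ_j$ satisfies $\|x+c\|\le\gamma_j$ for some codeword c. Rigidity depends only on the rewards inside the block.

**Lemma 5.4.** *Let B be a level-(j+1) block or a sealed block over level j, with $n^2$ sub-blocks. Put $R=n/(Q_{j+1}s_{j+1})$, $F_B=\max U_B$, and*
$$Z_B=\max_{g}F_B(g\cdot h)-F_B(h),$$
*where g ranges over all arrays of level-j codewords. Then $\mathbb E Z_B\le n^2\eta_j$.*

*Suppose that $Z_B\le RJ_j$ and that at most $R/Q_j$ sub-blocks are not rigid. Then every x with deficit at most $RJ_j$ satisfies $\|x+c\|\le\gamma_{j+1}$ for some codeword c of B.*

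**Proposition 5.5.** *There is $\sigma_0=\sigma_0(b)\in(0,1]$ such that the following hold for $\sigma\le\sigma_0$.*

*(i) A level-j block fails to be rigid with probability $p_j\le L_j^{-1/7}$.*

*(ii) With probability 1 − o(1) as j → ∞, uniformly in σ, the best action of a sealed block over level j differs from some codeword on at most a fraction γ of the agents.*

These three statements are proved in App. B.

## 6. Sample Complexity Upper Bounds

Consider the following algorithm. For T rounds, every agent plays independently and uniformly at random. Each entry of each factor is estimated by its empirical mean, or by zero if it was never observed. The recommendation maximizes the estimated reward and is computed by VE.

**Theorem 6.1.** *For all w, D, K, σ > 0 and ε > 0, there is a T such that this algorithm satisfies $\mathbb E[\mathrm{ov}(\hat a,a^\star)]\ge1-\varepsilon$ on every graph of treewidth at most w and maximum degree at most D, for all interactions.*

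The proof is in App. D.1.

**Corollary 6.2.** *A minor-closed family of graphs is scalable if and only if its treewidth is bounded.*

*Proof.* One direction is Theorem 6.1. For the other, every graph of large enough treewidth has the L × L grid as a minor (Robertson & Seymour, 1986). A minor-closed family of unbounded treewidth therefore contains all grids, and Theorem 4.1 applies with ε = 1/3. □

Finally, when the interactions are known, the growth in Theorem 4.1 cannot be more than linear.

**Proposition 6.3.** *On every graph, if σ and the interactions are known, then $K\lceil32K^3N/(\varepsilon^3\sigma^2)\rceil$ rounds suffice for $\mathbb E[\mathrm{ov}(\hat a,a^\star)]\ge1-\varepsilon$.*

The proof is in App. D.2.

## 7. Conclusions

Treewidth is known to control the cost of computing the best global action. For minor-closed families, at bounded degree and with Gaussian individual rewards, it also decides whether most of that action can be learned in a time independent of the network size. Planarity is not enough.

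Three questions remain open: (i) the worst-case exponent on the grid, which lies between 1/55 and 1 for known interactions; (ii) whether the lower bound survives when every interaction is also perturbed with a fixed variance; and (iii) whether it can hold for translation-invariant interactions.

## References

Aizenman, M. and Wehr, J. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.*, 1990.

Arguin, L.-P., Newman, C. M., and Stein, D. L. A relation between disorder chaos and incongruent states in spin glasses on $\mathbb Z^d$. *Comm. Math. Phys.*, 2019.

Bargiacchi, E., Verstraeten, T., Roijers, D., Nowé, A., and van Hasselt, H. Multi-agent RMax for multi-agent multi-armed bandits. In *Adaptive and Learning Agents Workshop*, 2022.

Chatterjee, S. *Superconcentration and Related Topics*. Springer, 2014.

Chatterjee, S. Spin glass phase at zero temperature in the Edwards–Anderson model. Preprint, 2023.

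Chen, L., Gupta, A., Li, J., Qiao, M., and Wang, R. Nearly optimal sampling algorithms for combinatorial pure exploration. In *Proc. of COLT*, 2017.

Dario, P., Harel, M., and Peled, R. Quantitative disorder effects in low-dimensional spin systems. *Comm. Math. Phys.*, 2024.

Ding, J. and Zhuang, Z. Long range order for random field Ising and Potts models. *Comm. Pure Appl. Math.*, 2024.

Gács, P. Reliable computation with cellular automata. *J. Comput. Syst. Sci.*, 1986.

Gamarnik, D., Goldberg, D. A., and Weber, T. Correlation decay in random decision networks. *Math. Oper. Res.*, 2014.

Imry, Y. and Ma, S.-K. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.*, 1975.

Ishai, Y., Sahai, A., and Wagner, D. Private circuits: securing hardware against probing attacks. In *Proc. of CRYPTO*, 2003.

Jourdan, M., Mutný, M., Kirschner, J., and Krause, A. Efficient pure exploration for combinatorial bandits with semi-bandit feedback. In *Proc. of ALT*, 2021.

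Robertson, N. and Seymour, P. D. Graph minors V: excluding a planar graph. *J. Combin. Theory B*, 1986.

Tzeng, R.-C., Wang, P.-A., Proutiere, A., and Lu, C.-J. Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits. In *Proc. of NeurIPS*, 2023.

Vannella, F., Proutiere, A., and Jeong, J. Best arm identification in multi-agent multi-armed bandits. In *Proc. of ICML*, 2023.

## A. Properties of the Construction

### A.1. Proof of Lemma 5.1

*1) The inner code.* Choose a uniformly random linear map $\mathbb F_2^{k/s}\to\Sigma^k$. A fixed nonzero vector is sent to a word with at least 8k/s zero symbols with probability at most
$$\binom{k}{8k/s}s^{-8k/s}\le(e/8)^{8k/s}<2^{-k/s}.$$
Hence there is a code $E\subset\Sigma^k$ of dimension k/s whose nonzero words have fewer than 8k/s zero symbols. Distinct words differ in at least k/2 symbols. Write E as the kernel of a linear map from $\Sigma^k$ to itself, with blocks $M_{c,r}:\Sigma\to\Sigma$.

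*2) Tiles.* Denote the three Σ-coordinates of a cell by X, Y, A. Cut the array into k × k *tiles*, with local coordinates (r,c). Impose the following equations.

- X is equal on horizontally adjacent cells and Y is equal on vertically adjacent cells, throughout the array.
- X = Y on the diagonal of each tile.
- In each tile, $A_{r,c}=A_{r-1,c}+M_{c,r}X_{r,c}$ with the convention $A_{0,c}=0$, and $A_{k,c}=0$.

Each equation splits into checks. An equation involving a single cell is attached to an edge of its tile.

A tile is *clean* if no check inside it is violated. A clean tile holds a word $w\in E$: we have $X_{r,c}=w_r$ and $Y_{r,c}=w_c$, and A is determined linearly by w. In a solution, all tiles hold the same word.

*3) The secret.* Fix q positions in a tile, with repetitions allowed. The words for which X, Y, A vanish at these positions form a subspace of dimension at least $k/s-3q\log_2s$. A random linear map $E\to V'$ fails to be surjective on this subspace with probability at most $s^{4+3q}2^{-k/s}$. There are $k^{2q}$ choices of positions, and
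$$k^{2q}s^{4+3q}\le k^{9q}<2^{k/s}.$$
We can therefore fix a map sec that is surjective on all these subspaces.

*4) Ports.* A *strip* is a row or a column of tiles; it contains $k^2$ tiles. Consider the r-th row of a horizontal strip, and let ℓ be the form assigned to its left port. Extend ℓ∘sec from E to a linear form $\sum_c\lambda_c(w_c)$ on $\Sigma^k$. Call the r-th tile from the left the *source* of this port.

Require the left port bit to be zero at the right end of the row, attaching this check to an edge of the row. Moving left, require the bit to be copied from cell to cell, except that $\lambda_c(Y_{r,c})$ is added on entering column c of the source. Treat the other three sides symmetrically, using X in place of Y along columns. For each side, a tile is the source of at most one port.

Solutions now correspond linearly and bijectively to words of E, and (a) holds. The X-coordinates give (b). In a solution, the port bits vanish outside the frame, and they vanish everywhere if all forms are zero. Step 3 therefore gives (c).

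*5) Robustness.* Call a strip *good* if it contains fewer than k/2 violated checks. At most $2v/k\le k^2/4$ strips in each direction are not good. The words of two clean tiles in a good strip differ in fewer than k/2 symbols, so they are equal.

A good strip has fewer than $k/2\le k^2/4$ unclean tiles. It therefore meets more than $k^2/2$ good perpendicular strips in clean tiles. Any two parallel good strips share such a perpendicular strip, so all good strips hold the same word w. We compare the array with the solution defined by w.

Call a tile *wrong* if it is not a clean tile holding w. Fix a side. The port bits for this side are correct along an entire line unless its strip is not good, its source is unclean, or the line contains a violated check. This excludes at most 2v + v + v = 4v lines.

There are at most $(2v/k)k^2+v$ wrong tiles, and they contain at most 3vn cells. The excluded lines of the four sides contain at most 16vn cells. This proves (d). □

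### A.2. Proof of Lemma 5.2

(i) This follows by induction from Lemma 5.1(a).

(ii) Adding a codeword preserves the first sum in (1), by induction. By (i), it adds the same constant to the two lists compared by each check, so it preserves every $\pi_\chi$.

By construction, corresponding bits of two facing lists belong to adjacent agents. A level-j list has length $m_j=\prod_{i=1}^j(n_i/Q_i)$. Each grid edge is used at only one level, and by at most $Q_j$ checks if it joins two level-j sub-blocks. Its penalty is thus at most
$$\frac{Q_jJ_j}{m_j}=\frac{Q_j}{Q_0}\prod_{i=1}^j\frac1{5Q_is_i}\le1.\tag{3}$$

(iii) By Lemma 5.1(b) and induction, the fraction of zeros is at most $\sum_i8/s_i\le\gamma$.

(iv) Give a level-0 block weight 1. At level j, give weight 1 to the frame cells and 1/q to the other cells. The weight of an agent is the weight of its cell times its weight within its sub-block.

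Suppose S has weight less than 1. Call a cell *exposed* if S has weight at least 1 within the corresponding sub-block. The exposed cells have total cell weight less than 1. So they lie outside the frame, and there are fewer than q of them.

Given z, Lemma 5.1(c) provides a solution y with secret z that vanishes on the exposed cells. Use the zero codeword in these cells. In every other cell u, induction provides a codeword with secret $y_u$ that vanishes on S. Hence S is blind. In particular, sec is surjective.

Write s, k, n for the parameters of level j. We have
$$\frac{\Omega_j}{\Omega_{j-1}}\le4nk^2+\frac{n^2}q\le\frac{2n^2}{q}\le\frac{40n^2s\log_2k}{k},\qquad\frac{J_j}{J_{j-1}}\ge\frac n{5s^{17}}.$$
So $\sqrt{\Omega_j}/J_j$ is at most $\sqrt{\Omega_{j-1}}/J_{j-1}$ times
$$k^{-1/2}s^{17.5}\sqrt{1000\log_2k}\le k^{-1/2}s^{20}=n^{-0.15},$$
where we used $k=s^{400}$ and $s\ge2^{11}$. Since $\sqrt{\Omega_0}/J_0=K^2$, (2) follows.

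(v) The set meets at most q cells. Apply the last sentence of Lemma 5.1(c). Use the zero codeword in those cells and any codeword with the required secret in the others. □

## B. Stability Proofs

We use the orthogonal Efron–Stein decomposition $f=\sum_Sf_S$ of a square-integrable function of the independent vectors $h_i$. The term $f_S$ depends only on $(h_i)_{i\in S}$, and
$$\sum_{S\ni i}\|f_S\|_2^2=\mathbb E\,\mathrm{Var}\big(f\mid(h_{i'})_{i'\ne i}\big).\tag{4}$$

**Lemma B.1.** *Suppose f is invariant under shifts by the pads of a block, and S is blind for this block. Then $f_S(c\cdot h)=f_S(h)$ for every codeword c.*

*Proof.* A shift acts on each $h_i$ separately and preserves its law, so it commutes with the decomposition. Hence $f_S$ is invariant under pads. Take a codeword c′ that has the same secret as c and vanishes on S. Then c + c′ is a pad that agrees with c on S. □

### B.1. Proof of Lemma 5.3

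The function F is invariant under shifts by pads. It is 1-Lipschitz in each $h_i$, so the Gaussian Poincaré inequality bounds (4) by $\sigma^2$. Let $\omega_i$ be the weights of Lemma 5.2(iv), extended by zero. By Lemma B.1, for every codeword c,
$$\mathbb E\big(F(c\cdot h)-F(h)\big)^2\le4\sum_{S\text{ not blind}}\|F_S\|_2^2\le4\sum_i\omega_i\sum_{S\ni i}\|F_S\|_2^2\le4\sigma^2\Omega_j .$$
The variable $F(c\cdot h)$ depends on c only through its secret. We conclude by bounding the maximum of the $|V_j|$ differences by the square root of the sum of their squares. □

### B.2. Proof of Lemma 5.4

Write $J=J_j$ and $Q=Q_j$, and let W be the penalty of B.

*1) The mean of $Z_B$.* Let $F^{(t)}(h)$ be the maximum of $F_B(g\cdot h)$ over arrays g supported on the first t sub-blocks. This is a function of the form considered in Lemma 5.3, with penalty $\min_gW(x+g)$. That penalty is invariant under the pads of sub-block t + 1, because W is. Hence $\mathbb E[F^{(t+1)}-F^{(t)}]\le\eta_j$. Summing over t gives $\mathbb EZ_B\le n^2\eta_j$.

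*2) Few sub-blocks are faulty.* Let x have deficit at most RJ. Consider the sub-blocks in which x has deficit above 5QJ, and replace x by the local optimum in all of them. Each gains more than 5QJ and touches at most 4Q checks, each worth at most J. So there are at most R/Q such sub-blocks.

Call a sub-block *faulty* if it is one of these or is not rigid. The number of faulty sub-blocks is $f\le2R/Q$. In each other sub-block, choose a codeword $g_u$ with $\|x_u+g_u\|\le\gamma_j$. In faulty sub-blocks, put $g_u=0$. Let $y_u=\mathrm{sec}(g_u)$, and let v be the number of checks violated by y.

*3) Few checks are violated.* Compare W(x) with W(x+g). The penalties inside the sub-blocks are unchanged. By Lemma 5.2(i), $\pi_\chi$ is unchanged if y satisfies χ, and is replaced by $1-\pi_\chi$ otherwise.

If a violated check touches no faulty sub-block, then $\pi_\chi(x+g)\le2\gamma_j\le1/4$, so its penalty falls by at least J/2. At most 4Qf checks touch a faulty sub-block, and the penalty of each rises by at most J. Therefore
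$$W(x)-W(x+g)\ge J(v/2-6Qf).$$
The configuration x + g collects the same individual rewards under $g\cdot h$ as x does under h. Thus
$$RJ\ge Z_B\ge-RJ+J(v/2-12R),$$
which gives $v\le28R\le n/8$.

*4) Decoding.* Let $y^\star$ be the solution given by Lemma 5.1(d). Put $c_u=g_u$ where $y_u=y^\star_u$. Elsewhere, let $c_u$ be any codeword with secret $y_u^\star$. Then c is a codeword of B. The fraction of agents where x + c is nonzero is at most
$$\gamma_j+19v/n+f/n^2\le\gamma_j+534R/n\le\gamma_{j+1}.$$

If B is not sealed, each of its terminal lists consists of $n/Q_{j+1}$ sub-lists. Suppose an end sub-block u is not faulty and its port has the same value in y and $y^\star$. Then its sub-list is the same for $x_u+c_u$ as for $x_u+g_u$. So the fraction of ones in the list is at most
$$\gamma_j+(4v+f)Q_{j+1}/n\le\gamma_j+114/s_{j+1}=\gamma_{j+1}.\qquad□$$

### B.3. Proof of Proposition 5.5

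(i) Level-0 blocks are always rigid. At level j + 1 we have $R_{j+1}\ge Q_j$ and $R_{j+1}J_j=5Q_{j+1}J_{j+1}$. By Lemma 5.4, a block that is not rigid has two non-rigid sub-blocks or satisfies $Z_B>J_j$. The sub-blocks are independent and $Z_B\ge0$, so
$$p_{j+1}\le n_{j+1}^4p_j^2+n_{j+1}^2\eta_j/J_j .$$
Suppose that $p_j\le\sqrt\sigma L_j^{-1/7}$. By (2), $p_{j+1}\le C\sigma L_{j+1}^{-1/7}$, where
$$C=\sup_{j\ge0}L_{j+1}^{1/7}\Big(n_{j+1}^4L_j^{-2/7}+2K^2n_{j+1}^2|V_j|^{1/2}L_j^{-0.15}\Big).$$
This constant depends only on b. It is finite because 1/7 < 0.15 and both $n_{j+1}$ and $|V_j|$ are $L_j^{o(1)}$. The induction closes for $\sigma\le\sigma_0=\min(1,C^{-2})$.

(ii) In a sealed block, both n and R are $L_j^{1/8-o(1)}$. By Markov's inequality, the hypotheses of Lemma 5.4 fail with probability at most
$$\frac{n^2p_jQ_j}{R}+\frac{n^2\eta_j}{RJ_j}\le L_j^{1/8-1/7+o(1)}\to0 .$$
The best action has deficit zero, so the lemma applies to it. □

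## C. Lower Bound Proofs

Choose b so that $3\gamma<\varepsilon^2$. Say that a configuration *carries* z if it differs from some codeword with secret z on at most a fraction γ of the agents. By Lemma 5.2(iii), configurations carrying different secrets have overlap at most 3γ. In particular, a configuration carries at most one secret.

### C.1. Proof of Theorem 4.1

*1) The instance.* Take the largest j with $L_j^{9/8}\le L/\log L$. Cover all but a fraction o(1) of the grid by disjoint sealed blocks over level j, and make all other interactions constant. The best global action restricts to the best action of each block. We have $N=L_j^{9/4+o(1)}$, and hence
$$q=L_j^{1/24-o(1)}=N^{1/54-o(1)}.$$
It suffices to bound the overlap within one block.

*2) Reduction to two posterior samples.* Give the learner T independent samples of every $h_i(a)$, and call these data $\mathcal D$. Any T-round algorithm can be simulated from $\mathcal D$ and independent randomness.

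Let h′ be a conditionally independent copy of h given $\mathcal D$. The pairs $(h_i(a),h'_i(a))$ are independent Gaussian pairs with correlation $r=\sigma^2T/(1+\sigma^2T)$. The largest entry of a probability vector is at most its Euclidean norm. Applying this to the posterior law of each $a_i^\star$, and using Jensen's inequality, we get
$$\mathbb E[\mathrm{ov}(\hat a,a^\star)]\le\sqrt{\mathbb E[\mathrm{ov}(a^\star(h),a^\star(h'))]}.\tag{5}$$

*3) The secret is unpredictable.* For $z\in V_{j+1}$, let $f^z(h)$ be the indicator that $a^\star(h)$ carries z. Let $f=\sum_zf^z$, so that $f\le1$. For every codeword c we have $a^\star(c\cdot h)=a^\star(h)+c$, and therefore
$$f^z(c\cdot h)=f^{z+\mathrm{sec}(c)}(h).$$
In particular, $f^z$ is invariant under pads. By Lemmas B.1 and 5.2(v), if $|S|\le q$ then $f^z_S$ does not depend on z. It thus equals $f_S/|V_{j+1}|$.

The Hermite expansion of an Efron–Stein term indexed by S contains only degrees at least |S|. Consequently,
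$$\sum_z\mathbb E[f^z(h)f^z(h')]\le\sum_z\sum_Sr^{|S|}\|f^z_S\|_2^2\le\frac1{|V_{j+1}|}+r^q .$$
For $T\le N^{1/55}$ and σ ≤ 1, we have $r^q\le e^{-q/(1+T)}\to0$.

*4) Conclusion.* By Proposition 5.5(ii) and step 3, with probability 1 − o(1) the configurations $a^\star(h)$ and $a^\star(h')$ carry different secrets. The right side of (5) is then at most $\sqrt{3\gamma+o(1)}$. Adding the uncovered agents, the expected overlap on the whole grid is below ε for large L. □

### C.2. Proof of Theorem 4.2

Take a level-j block and a nonzero linear form ℓ on $V_j$. Consider the right terminal list with label (ℓ,ℓ). For β ∈ {0,1}, add to the penalty $J_j$ times the fraction of bits in this list that differ from β. This modifies individual rewards only in the rightmost column. Each changes by at most $J_j/m_j$, which tends to zero by the identity in (3).

Let $x^\beta$ be the resulting best action and $F^\beta$ its value. Its deficit in the original block is at most $J_j$. If the block is rigid, then $\|x^\beta+c^\beta\|\le\gamma$ for some codeword $c^\beta$.

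Suppose that $\ell(\mathrm{sec}\,c^\beta)\ne\beta$. Then at least a fraction 1 − γ of the list differs from β. Adding a codeword g with ℓ(sec g) = 1 preserves $W_j$ and flips the whole list. Hence
$$F^\beta(g\cdot h)-F^\beta(h)\ge(1-2\gamma)J_j\ge J_j/2 .$$
The modified penalty is invariant under pads. By Lemma 5.3, this event has probability at most $2\eta_j/J_j$.

So, with probability at least $1-p_j-4\eta_j/J_j$, which tends to one, $x^0$ and $x^1$ carry different secrets. Their overlap is then at most 3γ < ε. □

## D. Upper Bound Proofs

### D.1. Proof of Theorem 6.1

*1) Separators.* We use a standard fact. For every m ≥ 1 there is a set $P_m$ of at most 2(w+1)N/m agents such that each component of $G-P_m$ has at most m agents and at most 2(w+1) neighbors.

To see this, root a tree decomposition of width at most w and process its nodes from the leaves upward. Mark a node when its subtree contains more than m agents that appear in no previously marked subtree. This marks at most N/m nodes. Closing the marked set under lowest common ancestors at most doubles it. Each remaining component of the tree is then adjacent to at most two marked nodes. Let $P_m$ be the union of the marked bags.

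*2) Disjoint shields.* Fix integers H and M, to be chosen below. For $t\le H$, let $C_t(i)$ be the component of agent i in $G-P_{M^t}$, and let $S_t(i)$ be its set of neighbors. Call i *shielded* if it lies in none of the sets $P_{M^t}$ and the sets $S_1(i),\dots,S_H(i)$ are disjoint.

For t < t′, an agent of $P_{M^{t'}}$ is adjacent to at most D components of $G-P_{M^t}$, each of size at most $M^t$. The fraction of unshielded agents is therefore at most
$$2(w+1)(H+H^2D)/M.\tag{6}$$

*3) Dominant agents.* Call an agent *dominant* if its best individual reward exceeds all its other individual rewards by more than D + 1. These events are independent and have a common probability $p=p(D,K,\sigma)>0$.

For a shielded i, some $S_t(i)$ consists entirely of dominant agents, except with probability at most $(1-p^{2w+2})^H$. Choose H so that this is at most ε/4. Then choose M so that (6) is at most ε/4.

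*4) Local estimation.* Fix a shielded i. For each t, each assignment on $S_t(i)$, and each pair of distinct assignments on $C_t(i)$, the difference of rewards is Gaussian with variance at least $2\sigma^2$. The number of such differences is bounded independently of N. So there is ζ ∈ (0,1), independent of N and of the interactions, such that they all exceed ζ in absolute value with probability at least 1 − ε/4.

The factors touching $\bigcup_t(C_t(i)\cup S_t(i))$ have a bounded number of entries. Each entry is sampled with probability at least $K^{-2}$ per round. For a suitable T independent of N, the sum of their absolute estimation errors is below ζ with probability at least 1 − ε/4.

On these events, take t such that $S_t(i)$ is entirely dominant. Both $\hat a$ and $a^\star$ give the agents of $S_t(i)$ their dominant actions. Given those actions, both select the same assignment on $C_t(i)$, so $\hat a_i=a_i^\star$. Adding the four error terms completes the proof. □

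### D.2. Proof of Proposition 6.3

Play each of the K constant global actions $m=\lceil32K^3N/(\varepsilon^3\sigma^2)\rceil$ times. Draw a posterior sample h′ and recommend $a^\star(h')$. The correlation r between h and h′ satisfies $(1-r)\sigma^2\le1/m$.

For an agent i and one of its actions α, let
$$\Gamma(h)=\max_{a:a_i=\alpha}\theta(a)-\max_{a:a_i\ne\alpha}\theta(a).$$
This equals $h_i(\alpha)$ plus an independent variable, so $\mathbb P(|\Gamma|\le u)\le u/\sigma$. Also $\|\nabla\Gamma\|_2^2\le2N$ almost everywhere. The Hermite expansion gives
$$\mathbb E(\Gamma(h)-\Gamma(h'))^2\le2(1-r)\sigma^2\,\mathbb E\|\nabla\Gamma\|_2^2\le4N/m .$$
An error at agent i requires Γ to change sign for some α. By Chebyshev's inequality, its probability is at most $K\big(u/\sigma+4N/(mu^2)\big)$. For $u=\varepsilon\sigma/(2K)$, this is at most ε. □
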